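# Sampled scenario trees for multistage robust linear programs: The exponent of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabbene, Maggioni and Pflug approximate a multistage robust linear program on the tree of all combinations of stagewise samples. We determine how fast its value converges. We assume feasibility, bounded decisions, box uncertainty sets, data polynomial in the uncertainty, and sampling densities bounded above and away from zero. With $N$ samples per stage, either the sampled value is eventually exact, or its error is almost surely $N^{-\alpha}$ up to powers of $\log N$, for a positive rational $\alpha$. No constraint qualification or uniqueness is needed.

For fixed stage dimensions (allowing at least three variables) and fixed degree, we also find the order of the smallest possible $\alpha$ with $H$ uncertain stages. It is independent of $H$ if recourse survives small perturbations of the right-hand side. It is $2^{-\Theta(H)}$ under relatively complete recourse on the bounding polytopes, and $2^{-2^{\Theta(H)}}$ under feasibility alone.

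# Multistage robust linear programs with bounded decisions

Decisions $x_1,\dots,x_{H+1}$ alternate with observations $\xi_1,\dots,\xi_H$. The first decision lies in $X_1$. After $x_t=x$ and $\xi_t=\xi$, the next one must lie in

$$\mathbb X_{t+1}(x,\xi):=\{y\in X_{t+1}:\ T_t(\xi)x+W_{t+1}(\xi)y=h_{t+1}(\xi)\}.$$

If $\xi_t$ ranges over a nonempty set $S_t\subseteq\Xi_t$, the best worst-case cost of a non-anticipative policy is

$$\begin{aligned}
v(S_1,\dots,S_H)&:=\min_{x\in X_1}\{c_1^\top x+Q_1(x)\},\\
Q_t(x)&:=\sup_{\xi\in S_t}\ \min_{y\in\mathbb X_{t+1}(x,\xi)}\{c_{t+1}(\xi)^\top y+Q_{t+1}(y)\},
\end{aligned}\tag{1}$$

with $Q_{H+1}=0$ and $\min\emptyset=+\infty$. The robust value is $v:=v(\Xi_1,\dots,\Xi_H)$. We assume throughout:

- **(A1)** Each $X_t\subset\mathbb R^{n_t}$ is a bounded polyhedron, with $n_t\le n$.
- **(A2)** $\Xi_t=[0,1]^{k_t}$ with $1\le k_t\le k$. The entries of $T_t,W_{t+1},h_{t+1},c_{t+1}$ are polynomials of degree at most $d$, where $d\ge1$.
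- **(A3)** The program is feasible: $v<\infty$.
- **(A4)** The samples $\xi_t^{(1)},\xi_t^{(2)},\dots$ of all stages are independent. Those of stage $t$ have a common density on $\Xi_t$, bounded above and away from zero.

The functions $Q_t$ are convex and lower semicontinuous, so the minima are attained. The value is nondecreasing in every $S_t$.

All norms are maximum norms. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the program, the densities and the weights $w$ introduced next.

# The optimality gap of the sampled tree

Fix weights $w_1,\dots,w_H>0$. Let $\hat\Xi_t$ consist of the first $N_t=\lceil N^{w_t}\rceil$ samples of stage $t$. The sampled tree has the scenarios $\hat\Xi_1\times\dots\times\hat\Xi_H$, and its optimality gap is

$$G_N:=v-v(\hat\Xi_1,\dots,\hat\Xi_H)\ge0 .$$

This tree is the one studied by Dabbene, Maggioni and Pflug (2019); see also Maggioni, Dabbene and Pflug (2025). Extending Campi and Garatti (2008) and Calafiore (2010), they bound the violation probability $V_t$, the probability that one more sample at stage $t$ raises the value. They also state that the gap tends to zero almost surely. We ask whether this convergence always has a definite speed, and how much a long horizon can slow it down.

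For static problems, Still (2001) gives rates for grids under regularity conditions. Mohajerin Esfahani, Sutter and Lygeros (2015) bound the gap of random samples under a Slater condition. These are upper bounds for well-posed problems. Lao and Mayer (2008) prove limit laws for the extremum of a kernel over tuples of sample points, provided that overlapping tuples are negligible. That condition can fail on our tree, where every sample occurs in many scenarios.

Theorem 1 below gives matching upper and lower bounds, up to logarithms, without any of these conditions. To our knowledge it is new even for $H=1$. Theorem 2 describes the effect of the horizon.

# An example illustrating the exponent

Let $H=2$, and let the constraints force $x_2=(\xi_1,\ \xi_1^2+\xi_1^4)$ and $x_3=x_{2,2}-2\xi_2x_{2,1}+\xi_2^2$. With cost $-x_3$ we have $v=0$ and

$$G_N=\min_{i,j}\ \Big[\big(\xi_1^{(i)}-\xi_2^{(j)}\big)^2+\big(\xi_1^{(i)}\big)^4\Big].$$

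The region where the bracket is at most $N^{-4s}$ has area of order $N^{-3s}$. Its two projections have length of order $N^{-s}$. A sampled pair can therefore be expected in it only if $3s\le w_1+w_2$, $s\le w_1$ and $s\le w_2$. The second moment argument below shows that these conditions also suffice. The exponent is thus

$$\min\{4w_1,\ 4w_2,\ \tfrac43(w_1+w_2)\}.$$

There is one condition for every set of coordinates, as in the threshold for small subgraphs of a random graph (Bollobás 1981). We shall cut a general program into pieces on which the same count is valid.

# Reduction to a fixed number of samples

The first step is the usual Helly argument of scenario optimization, applied stage by stage.

**Lemma 1.** Define $D_t:=1+n\sum_{j=1}^tD_1\cdots D_{j-1}$, with the empty product equal to 1. Any finite nonempty sets $S_t\subseteq\Xi_t$ have nonempty subsets of sizes at most $D_t$ with the same value (1).

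*Proof.* Suppose that $S_1,\dots,S_{t-1}$ have been reduced. Collect the decisions at all nodes of stages $1,\dots,t$ in a vector $\mathbf x$. It ranges over a polytope of dimension at most $D_t-1$.

The value is $\bar v=\min_{\mathbf x}\max_{\xi\in S_t}f_\xi(\mathbf x)$. Here $f_\xi$ is the maximum, over the nodes of stage $t$, of the cost so far plus the optimal remaining cost after $\xi$. Each $f_\xi$ is convex and does not depend on the other points of $S_t$.

The convex sets $\{f_\xi<\bar v\}$ have empty intersection. By Helly's theorem, some $D_t$ or fewer of them have empty intersection. Keep the corresponding points. ∎

Introduce $m=\sum_tD_t$ *slots*, of which $D_t$ belong to stage $t$, and write $t(i)$ for the stage of slot $i$. A point $z$ of

$$Z:=\prod_{i=1}^m\Xi_{t(i)}=[0,1]^p$$

lists a set $S_t(z)$ for each stage. Put $g(z):=v-v(S_1(z),\dots,S_H(z))$. This function is nonnegative and bounded. It is semialgebraic by the Tarski–Seidenberg theorem.

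A *sampled tuple* is a point of $Z$ whose slots are filled with different samples of the appropriate stages. Once $N_t\ge D_t$ for all $t$, Lemma 1 and monotonicity give

$$G_N=\min\{g(z):\ z\text{ is a sampled tuple}\}.\tag{2}$$

If $\{g=0\}$ has positive volume, then almost surely $G_N=0$ for all large $N$, because disjoint tuples are independent. Until Theorem 1 we assume that $\{g=0\}$ is a null set.

# Cutting the space of tuples into regular cells

The letter $J$ denotes a nonempty subset of $[m]=\{1,\dots,m\}$, and $\pi_J$ is the projection onto the slots in $J$. We use three published results.

- **Uniformization** (Hironaka; Bierstone and Milman 1988, Theorem 0.1). A compact subanalytic set is the image of a compact real analytic manifold of the same dimension under an analytic map.
- **Normal crossings** (ibid., Corollary 4.9). Let an analytic function vanish identically on no component of a real analytic manifold. There is a proper surjective analytic map onto the manifold, a local isomorphism on a dense open set, under which the function pulls back locally to a monomial times a nonvanishing function.
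- **O-minimality** (see van den Dries and Miller 1996). Call globally subanalytic sets and maps *definable*. A definable family of maps has a definable family of right inverses on the images. A definable map is $C^1$ near almost every point of its domain. The sets in a definable family have boundedly many connected components.

Regular preimages of a point are isolated when source and target have the same dimension. So for a definable family of such maps $f$, the change of variables formula gives

$$\int_A|\det Df|\le K\operatorname{vol}f(A)\tag{3}$$

for all Borel subsets $A$ of the domain, with one constant for the whole family.

**Lemma 2.** [Regular cells] There are finitely many *charts*, each consisting of a vector $a\in\mathbb N_0^p$, nonempty finite sets $B_J\subset\mathbb N_0^p$, and *cells* $Z_s\subseteq Z$ indexed by $s\in\mathbb N_0^p$, with the following properties. Here $\ell_J(s):=\min_{b\in B_J}b^\top s$, and the constants do not depend on $s$.

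1. The cells of all charts cover $Z$ up to a null set.
2. On $Z_s$ we have $c\,2^{-a^\top s}\le g\le K2^{-a^\top s}$.
3. $\operatorname{vol}(\pi_JZ_s)\le K2^{-\ell_J(s)}$ for every $J$.
4. $Z_s$ carries a probability measure $\mu_s$ such that, for every $J$, its image under $\pi_J$ has density at most $K2^{\ell_J(s)}$.
5. All entries of all vectors in $B_{[m]}$ are at least 1.

Resolution and Newton polyhedra are the classical tools for the asymptotics of a single integral (Varchenko 1976). Here they must control all projections on the same cell. The proof of property 3 is a quantitative Sard argument in the manner of Yomdin and Comte (2004).

*Proof.* **Parametrization.** Choose an open semialgebraic set $U\subseteq Z$ of full measure on which $g$ is continuous. Uniformize the closure of the graph of $g|_U$ by an analytic map $(\varphi,\gamma):M\to Z\times\mathbb R$. Then $\gamma=g\circ\varphi$ on $\varphi^{-1}(U)$.

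Discard the components of $M$ on which $\varphi$ has rank below $p$ everywhere. Their images are null sets. On the remaining components $\gamma\not\equiv0$, since $\{g=0\}$ is null.

By the normal crossings theorem we may assume that every point of $M$ is the origin of coordinates $u$ in which $\gamma$ is $u^a$ times a nonvanishing function, and $\det D\varphi\not\equiv0$. We treat each orthant separately and reflect it to $u\ge0$.

**The minors.** For each $J$, and each $I\subseteq[p]$ with $|I|=\dim\pi_JZ$, put

$$F_{J,I}(u):=\det\big(u_j\,\partial_j(\pi_J\varphi)(u)\big)_{j\in I}.$$

For every $J$, at least one of these functions is not identically zero.

For a nonzero $F=F_{J,I}$, let $B_F$ be the set of componentwise minimal exponents in its Taylor series at 0. It is finite by Dickson's lemma. We can write $F=\sum_{b\in B_F}u^bF_b(u)$ with $F_b$ analytic and $F_b(0)\ne0$. Let $B_J$ be the union of these sets over $I$. Since $F_{[m],[p]}=u_1\cdots u_p\det D\varphi$, property 5 holds.

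Let $\Omega=[\frac12,1]^p$. For a small vector $\lambda>0$ put $M_F(\lambda)=\max_{b\in B_F}\lambda^b$, and write $\lambda z$ for the componentwise product. Uniformly in $z\in\Omega$,

$$\frac{F(\lambda z)}{M_F(\lambda)}=\sum_{b\in B_F}\frac{\lambda^b}{M_F(\lambda)}F_b(0)\,z^b+O(\|\lambda\|).$$

The polynomials on the right lie in a compact set of nonzero polynomials. On such a set, $\operatorname{vol}\{z\in\Omega:|P(z)|<\eta\}$ tends to zero with $\eta$, uniformly in $P$. Otherwise a limit polynomial would vanish on a set of positive measure.

Hence there is $\varepsilon>0$ such that, for all $\lambda\in(0,\varepsilon]^p$ and all nonzero $F$,

$$|F(\lambda z)|\le KM_F(\lambda)\ \text{ on }\Omega,\qquad |F(\lambda z)|\ge cM_F(\lambda)\ \text{ on }\Omega_\lambda.\tag{4}$$

Here $\Omega_\lambda\subseteq\Omega$ is the same for all $F$ and has at least half the volume of $\Omega$. We also take $\varepsilon$ so small that $[0,\varepsilon]^p$ lies inside the coordinate neighbourhood.

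**The cells.** By compactness, finitely many of the boxes $[0,\varepsilon]^p$ cover $M$. These are our charts. For $\lambda=\varepsilon(2^{-s_1},\dots,2^{-s_p})$ put

$$\psi(z):=\varphi(\lambda z),\qquad Z_s:=\psi(\Omega)\cap U.$$

Properties 1 and 2 follow, since coordinate hyperplanes have null images.

The maps $\psi$ belong to a definable family with parameter $\lambda\in(0,\varepsilon]^p$. The minor of $D(\pi_J\psi)(z)$ with columns $I$ is $F_{J,I}(\lambda z)/\prod_{j\in I}z_j$. By (4), all these minors are at most $K2^{-\ell_J(s)}$ in absolute value on $\Omega$. For a suitable $I=I(J,s)$, the minor is at least $c\,2^{-\ell_J(s)}$ in absolute value on $\Omega_\lambda$.

**Property 3.** Let $\sigma:\pi_J\psi(\Omega)\to\Omega$ be a right inverse of $\pi_J\psi$, chosen definably in $\lambda$. Almost everywhere, $D(\pi_J\psi)\,D\sigma$ is the identity. The Cauchy–Binet formula gives

$$1\le K2^{-\ell_J(s)}\sum_I|\det D\sigma_I|,$$

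where $\sigma_I$ consists of the components of $\sigma$ in $I$. Integrate over $\pi_J\psi(\Omega)$. Each $\sigma_I$ takes values in a unit cube, so (3) bounds each integral on the right by a constant.

**Property 4.** Let $\mu_s$ be the image under $\psi$ of the uniform distribution on $\Omega_\lambda$. Given a Borel set $Y$, put $A=\Omega_\lambda\cap(\pi_J\psi)^{-1}(Y)$. Apply (3) to the map $z\mapsto(\pi_J\psi(z),(z_j)_{j\notin I})$ with $I=I(J,s)$. This gives

$$c\,2^{-\ell_J(s)}\operatorname{vol}A\le K\operatorname{vol}Y,$$

which is the density bound. The case $J=[m]$ shows that $\mu_s$ is absolutely continuous, so $\mu_s(U)=1$. ∎

# The exponent of convergence

Write $w(J)=\sum_{i\in J}w_{t(i)}$ and $\underline w=\min_tw_t$, and define

$$\alpha(w):=\max_{\text{charts}}\ \max\{a^\top s:\ s\in\mathbb R^p_+,\ \ell_J(s)\le w(J)\text{ for all }J\}.\tag{5}$$

Selecting one vector from each $B_J$ splits (5) into finitely many linear programs. Each is feasible, and each is bounded by property 5. By duality, each value is a minimum of finitely many linear forms in $w$ with nonnegative rational coefficients.

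**Upper bound on the gap.** Take an optimal chart and an optimal $s^*$ in (5), and let $s=\lfloor s^*\log_2N\rfloor$ componentwise. Then $g\le KN^{-\alpha(w)}$ on $Z_s$.

Let $f$ be the density of $\mu_s$ with respect to the law of one sampled tuple, chosen to vanish outside $Z_s$. By property 4 and (A4), its marginal densities satisfy $f_J\le KN^{w(J)}$.

Assign disjoint blocks of samples to the slots, with $\nu_i=\lfloor N_{t(i)}/D_{t(i)}\rfloor$ samples for slot $i$. Let $Y$ be the average of $f$ over all tuples that take one sample from each block. Then $\mathbb EY=1$.

Two tuples that share exactly the slots $J$ contribute $\mathbb Ef_J^2\le\|f_J\|_\infty$ to the second moment. Such pairs make up a fraction at most $\prod_{i\in J}\nu_i^{-1}$ of all pairs. Hence, for large $N$,

$$\mathbb EY^2\le1+\sum_J\frac{KN^{w(J)}}{\prod_{i\in J}\nu_i}\le K.$$

By Cauchy–Schwarz, $\mathbb P\{Y>0\}\ge1/\mathbb EY^2$. So by (2), $\mathbb P\{G_N\le KN^{-\alpha(w)}\}\ge c$ for all large real $N$.

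Now put $R=\lceil(2/c)\ln N\rceil$ and $N'=N(2R)^{-1/\underline w}$. For large $N$, the samples contain $R$ independent trees with parameter $N'$. Therefore

$$\mathbb P\{G_N>K(N')^{-\alpha(w)}\}\le(1-c)^R\le N^{-2}.$$

By the Borel–Cantelli lemma, almost surely $G_N\le N^{-\alpha(w)}(\log N)^K$ for all large integers $N$.

**Lower bound on the gap.** Let $N=2^j$ and $\Lambda=j+\frac{p+2}{\underline w}\log_2j$. Call a cell *rare* if $\ell_J(s)>w(J)\Lambda$ for some $J$.

There are at most $KN^{w(J)}$ ways to fill the slots $J$ with different samples, and each has a bounded density. By property 3, a given rare cell contains a sampled tuple with probability at most

$$KN^{w(J)}2^{-w(J)\Lambda}\le Kj^{-p-2}.$$

Put $A=w([m])\Lambda$ and $|s|=\sum_is_i$. At most $Kj^p$ cells have $|s|\le A$. By properties 3 and 5, all the others together have volume at most

$$K\sum_{|s|>A}2^{-|s|}\le Kj^p2^{-A}.$$

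Both groups of rare cells are therefore hit with probability at most $Kj^{-2}$. Almost surely, no rare cell is hit for large $j$.

If a cell is not rare, then $s/\Lambda$ is feasible in (5). Properties 1 and 2 thus give $G_{2^j}\ge c\,2^{-\alpha(w)\Lambda}$. Since $G_N$ is nonincreasing, almost surely $G_N\ge N^{-\alpha(w)}(\log N)^{-K}$ for all large $N$.

We have proved the first main result.

**Theorem 1.** [Exact exponent of the sampled tree] Under (A1)–(A4), one of the following holds.

(i) For all weights $w>0$, almost surely $G_N=0$ for all large $N$.

(ii) For all weights $w>0$ there is $K$ such that, almost surely for all large $N$,

$$N^{-\alpha(w)}(\log N)^{-K}\le G_N\le N^{-\alpha(w)}(\log N)^{K}.$$

The function $\alpha(w)$ is nondecreasing, positively homogeneous and piecewise linear with rational coefficients. It does not depend on the densities.

We call $\alpha:=\alpha(1,\dots,1)$ the *exponent* of the program, and put $\alpha=\infty$ in case (i). Theorem 2 will show that $\alpha>0$.

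The tree has about $N^{w_1+\dots+w_H}$ scenarios. Splitting a scenario budget between the stages thus amounts to maximizing a piecewise linear function over a simplex. Since $\alpha\min_tw_t\le\alpha(w)\le\alpha\max_tw_t$, we take $N_t=N$ from now on.

The logarithms cannot be dropped. For $H=1$, uniform sampling on $[0,1]^2$ and cost $-\xi_{1,1}\xi_{1,2}$, the gap has order $1/(N\log N)$ in probability.

# Lower bounds on the exponent

We distinguish three conditions, each required at every stage.

- **Relatively complete recourse:** $\mathbb X_{t+1}(x,\xi)\ne\emptyset$ for all $x\in X_t$ and $\xi\in\Xi_t$. This is required on the whole polytope $X_t$, including points that no policy reaches.
- **Stable recourse:** for some $\sigma>0$, this remains true when $h_{t+1}(\xi)$ is perturbed by any vector of norm at most $\sigma$. This is the analogue of complete recourse for bounded decisions.
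- **Fixed affine recourse:** $W_{t+1}$ is constant, and $T_t,h_{t+1}$ are affine in $\xi$.

Let $\delta_N$ be the largest distance from a point of some $\Xi_t$ to $\hat\Xi_t$. A partition into small cubes and the Borel–Cantelli lemma show that almost surely $\delta_N\le K(\log N/N)^{1/k}$ for large $N$. Consequently,

$$G_N\le K\delta_N^{\theta}\ \text{ for large }N\quad\Longrightarrow\quad\alpha\ge\theta/k.\tag{6}$$

We obtain values of $\theta$ by the standard route to effective Łojasiewicz inequalities (Solernó 1991).

**Lemma 3.** Let $E\subseteq\mathbb R^2$ be defined by a prenex formula with $\beta$ quantifier blocks of at most $\nu$ variables each, and any number of real polynomials of degree at most $d+1$. Let $f:(0,1]\to[0,\infty)$ be bounded and semialgebraic, with graph in the boundary of $E$ and $f(0+)=0$. Then

$$f(r)\le Kr^{1/\Delta},\qquad\Delta=(d+1)^{(c_0\nu)^\beta},$$

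where $c_0$ is an absolute constant.

*Proof.* By Basu, Pollack and Roy (2006, Theorem 14.16), $E$ has a quantifier-free description by nonzero polynomials of degree at most $\Delta$. Every boundary point is a zero of one of them. Hence one of them vanishes at $(r,f(r))$ for all small $r$.

Unless $f$ vanishes near 0, its Puiseux expansion gives $f(r)\sim cr^\theta$ with $\theta>0$. Two different monomials $r^if^j$ and $r^{i'}f^{j'}$ of that polynomial must have the same order. Thus $\theta=(i-i')/(j'-j)\ge1/\Delta$. ∎

Below, $Q_t$ and $\hat Q_t$ denote the functions (1) of the robust and the sampled program.

**Feasibility alone.** Relax the equations of the robust program by allowing residuals of norm at most $r$. Denote the resulting quantities by $v^r$ and $Q_t^r$.

Let $L$ be a Lipschitz constant in $\xi$ for the residuals and the stage costs. Answering each observation as if it were the nearest sample gives, by backward induction,

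$$v^{L\delta_N}\le v(\hat\Xi_1,\dots,\hat\Xi_H)+HL\delta_N.\tag{7}$$

Next, $\liminf_jQ_t^{r_j}(x_j)\ge Q_t(x)$ whenever $r_j\to0$ and $x_j\to x$. To see this, assume the lower limit is finite and pass to a subsequence that attains it. Fix $\xi$. A further subsequence of the relaxed minimizers at $(x_j,\xi)$ converges to a point of $\mathbb X_{t+1}(x,\xi)$. Apply the assertion for $t+1$, and take the supremum over $\xi$. Compactness of $X_1$ now gives $v^r\to v$ as $r\to0$.

The statement $v^r\le v-e$ has the form $\exists x_1\forall\xi_1\cdots\exists x_{H+1}$, with $2H+1$ blocks. Apply Lemma 3 to $f(r)=v-v^r$. With (6) and (7) we get

$$\alpha\ge2^{-C^H},\qquad C=C(n,k,d).$$

**Fixed affine recourse.** Let $P_t^r$ be the set on which $Q_t^r$ is finite. For fixed $x$ and $r$, the observations that admit a relaxed answer in $P_{t+1}^r$ form a convex set. So only the vertices of $\Xi_t$ need to be checked. By backward induction, $\{(x,r):r\ge0,\ x\in P_t^r\}$ is a polyhedron.

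We claim that

$$Q_t(x)\le Q_t^r(x')+K(r+\|x-x'\|)\qquad\text{for }x\in P_t^0,\ x'\in P_t^r.$$

Fix $\xi$, and let $y'$ be an optimal relaxed answer at $(x',\xi)$. It violates the consistent linear system

$$y\in P_{t+1}^0,\qquad W_{t+1}y=h_{t+1}(\xi)-T_t(\xi)x$$

by at most $K(r+\|x-x'\|)$. By Hoffman (1952), the distance to the solutions of a consistent linear system is at most the violation times a constant that depends only on the matrix. Here the matrix does not depend on $(x,\xi)$, so the claim follows by backward induction.

Hoffman's bound also puts every point of $P_1^r$ within $Kr$ of $P_1^0$. Hence $v-v^r\le Kr$, and (6) and (7) give $\alpha\ge1/k$.

**Relatively complete recourse.** In this case errors can be repaired one stage at a time. Fix $t$, and call $(r,e)$ *admissible* if the following holds.

> For all $x\in X_t$ and $\xi\in\Xi_t$ there is $\zeta\in\Xi_t$ with this property. Whenever $(x',\xi')\in X_t\times\Xi_t$ is within $r$ of $(x,\zeta)$ and $y'\in\mathbb X_{t+1}(x',\xi')$, there is $y\in\mathbb X_{t+1}(x,\xi)$ with $\|(y,\xi)-(y',\xi')\|\le e$.

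Let $\omega_t(r)$ be the infimum of the admissible $e$. It is a bounded function. The freedom to choose $\zeta\ne\xi$ is needed because $\mathbb X_{t+1}$ may be discontinuous in $\xi$.

**Lemma 4.** Under relatively complete recourse, $\omega_t(r)\le Kr^\rho$ on $(0,1]$, where $\rho\in(0,1]$ depends only on $n,k,d$. Under stable recourse one may take $\rho=1$.

*Proof.* Admissibility is expressed by four quantifier blocks of at most $2n+k$ variables. By Lemma 3, the first assertion follows once we show $\omega_t(0+)=0$.

Suppose this fails. Then there are $e>0$, $r_j\to0$ and points $(x_j,\xi_j)$ for which no $\zeta$ works with $(r_j,e)$. Pass to a subsequence along which $x_j\to\bar x$, the $\xi_j$ converge, and the nonempty compact sets $Y_j=\mathbb X_{t+1}(\bar x,\xi_j)$ converge in Hausdorff distance. Fix $i$ such that $\xi_j$ and $Y_j$ are within $e/3$ of $\xi_i$ and $Y_i$ for all $j\ge i$. We show that $\zeta=\xi_i$ works for large $j$.

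Let $(x',\xi')$ be within $r_j$ of $(x_j,\zeta)$, and let $y'\in\mathbb X_{t+1}(x',\xi')$. The graph of $\mathbb X_{t+1}$ is compact. So for large $j$, every such $y'$ is within $e/3$ of $Y_i$, and hence within $2e/3$ of some $\bar y\in Y_j$.

A polytope coincides near each of its points with a translated cone. As in Gale, Klee and Rockafellar (1968), we can therefore write

$$x_j=(1-\theta_j)\bar x+\theta_j\tilde x_j,\qquad \tilde x_j\in X_t,\quad\theta_j\to0.$$

Choose $\tilde y\in\mathbb X_{t+1}(\tilde x_j,\xi_j)$. Then $y=(1-\theta_j)\bar y+\theta_j\tilde y$ lies in $\mathbb X_{t+1}(x_j,\xi_j)$. For large $j$ we have $\|y-y'\|\le e$ and $\|\xi_j-\xi'\|\le e/3+r_j\le e$. This is a contradiction.

Under stable recourse take $\zeta=\xi$. In the system belonging to $(x,\xi)$, the point $y'$ has a residual $q$ of norm $\tau\le Kr$. If $\tau=0$, take $y=y'$. Otherwise choose $y^0\in X_{t+1}$ with residual $-\sigma q/\tau$. Then $y=(\sigma y'+\tau y^0)/(\sigma+\tau)$ is feasible and lies within $Kr$ of $y'$. ∎

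We now show by backward induction that

$$Q_t(x)\le\hat Q_t(x')+Kr^{\rho^{H+1-t}}\qquad\text{for }x,x'\in X_t,\quad r\ge\max\{\|x-x'\|,\delta_N\}.$$

This is trivial for $t=H+1$. For $r>1$ it holds because both functions are bounded.

Let $r\le1$ and fix $\xi$. Take the corresponding $\zeta$, a sample $\xi'$ within $r$ of $\zeta$, and an optimal answer $y'$ of the sampled program at $(x',\xi')$. Lemma 4 gives $y\in\mathbb X_{t+1}(x,\xi)$ with $\|(y,\xi)-(y',\xi')\|\le r':=Kr^\rho$. We may assume $r'\ge r$. The two stage costs differ by at most $Kr'$, and the induction hypothesis applies to $y,y',r'$. Taking the supremum over $\xi$ completes the step.

At an optimal first decision of the sampled program we obtain $G_N\le K\delta_N^{\rho^H}$. By (6), $\alpha\ge\rho^H/k$. Under stable recourse this reads $\alpha\ge1/k$.

# Two slowly converging programs

Both programs have $n=3$ and $k=d=1$. They use repeated squaring, a familiar source of bad error bounds (Sturm 2000). We write $\underline\xi_t$ for the smallest sample of stage $t$.

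**One square root per stage.** Let $x_1=0$, and let $x_t=(y_t,z_t,u_t)\in[0,1]^2\times[0,2]$ for $t\ge2$. The cost is $-y_{H+1}$, and the constraints are

$$z_{t+1}=\xi_t,\qquad u_{t+1}=y_t-2\xi_ty_{t+1}+\xi_tz_{t+1}.$$

They restrict $y_{t+1}$ by $2\xi_ty_{t+1}\le y_t+\xi_t^2$. The choice $y_{t+1}=0$ is always possible, so the recourse is relatively complete.

The largest feasible $y_{t+1}$ has infimum $\sqrt{y_t}$ over $\xi_t\in[0,1]$. Hence $Q_t(x_t)=-y_t^{2^{t-H-1}}$ for $t\le H$, and $v=0$.

On the sampled tree we may choose $y_2=\underline\xi_1/2$ and then $y_{t+1}=\sqrt{y_t}$. This gives

$$G_N\ge(\underline\xi_1/2)^{2^{1-H}}.\tag{8}$$

**Doubling the number of square roots at every stage.** The second program is a convex version of the quantifier doubling of Davenport and Heintz (1988). Their disjunction is replaced by a line segment.

For $t\le H$ let $x_t=(x_t^L,x_t^M,x_t^R)\in[0,1]^3$, with $x_1^L=0$. The cost is $-x_1^R$. For $t<H$ we require

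$$(x_{t+1}^L,x_{t+1}^R)=(1-\xi_t)\,(x_t^L,x_t^M)+\xi_t\,(x_t^M,x_t^R).$$

The last decision $(z,u,u')\in[0,1]\times[0,2]^2$ must satisfy

$$z=\xi_H,\qquad u=x_H^L-2\xi_Hx_H^M+\xi_Hz,\qquad u'=x_H^M-2\xi_Hx_H^R+\xi_Hz.$$

For nonempty $S\subseteq[0,1]$ consider the convex set

$$R_S=\{(y,y')\in[0,1]^2:\ y\ge2\xi y'-\xi^2\text{ for all }\xi\in S\}.$$

Let $R_S^j$ be the set of pairs joined by a chain of $j$ steps in $R_S$. It is also convex.

Let $\xi_H$ range over $S$ and all earlier observations over $[0,1]$. We claim that $x_t$ has a feasible continuation exactly when both $(x_t^L,x_t^M)$ and $(x_t^M,x_t^R)$ lie in $R_S^{2^{H-t}}$.

For $t=H$ this restates the last constraints. For $t<H$, the induction hypothesis shows that a suitable $x_{t+1}^M$ exists exactly when $(x_{t+1}^L,x_{t+1}^R)\in R_S^{2^{H-t}}$. As $\xi_t$ varies, this pair runs over the segment between the two given pairs. By convexity, only the endpoints matter. This proves the claim, and hence

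$$v(\Xi_1,\dots,\Xi_{H-1},S)=-\max\{y:\ (0,y)\in R_S^{2^H}\}.$$

For $S=[0,1]$ a step means $y'\le\sqrt y$, so $v=0$. For $S=\hat\Xi_H$ we can step from 0 to $\underline\xi_H/2$ and then take $2^H-1$ square roots. Sampling the earlier stages can only lower the value further. Thus

$$G_N\ge(\underline\xi_H/2)^{2^{1-2^H}}.\tag{9}$$

For each $\eta>0$, the probability that $\underline\xi_t\ge N^{-1-\eta}$ tends to one. So by Theorem 1 the two programs have $\alpha\le2^{1-H}$ and $\alpha\le2^{1-2^H}$, respectively.

Finally, let the only constraint force $x_2\in[-1,k+1]$ to equal the sum of the $k$ coordinates of $\xi_1$, at cost $x_2$. This program has stable and fixed affine recourse, and its gap has order $N^{-1/k}$ in probability. Together with the previous section, this proves the second main result.

**Theorem 2.** [Worst exponent for a given horizon] For all $n,k,d$ there is a constant $C$ such that every program satisfying (A1)–(A4) obeys the bounds in the middle column. For every $H$, some program obeys the bound in the right column.

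| Further assumption | Every program | Some program |
|---|---|---|
| Stable or fixed affine recourse | $\alpha\ge1/k$ | $\alpha=1/k$ |
| Relatively complete recourse on the polytopes $X_t$ | $\alpha\ge C^{-H}$ | $\alpha\le2^{1-H}$, with $n=3$, $k=d=1$ |
| None | $\alpha\ge2^{-C^H}$ | $\alpha\le2^{1-2^H}$, with $n=3$, $k=d=1$ |

# A numerical illustration: Small violation probabilities with a large gap

Take the doubling program with $H=4$ and uniform sampling. Its cost lies in $[-1,0]$. Since $0.99^{32768}<10^{-143}$, inequality (9) gives $G_N>0.99$ whenever $\underline\xi_4\ge2\cdot10^{-143}$. Hence

$$\mathbb P\{G_N>0.99\}\ge0.998\qquad\text{for every }N\le10^{140}.$$

The violation probabilities give no warning of this. At stages 1 to 3, convexity shows that only the smallest and the largest sample matter. The resulting binary tree has 45 decision variables up to stage 4. By the proof of Lemma 1, at most 46 samples of stage 4 determine the value. Exchangeability of $N+1$ samples then gives

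$$\mathbb EV_t\le\frac{46}{N+1},\qquad t=1,\dots,4.$$

With $N=10^4$, every expected violation probability is below $0.5\%$. Yet with high probability the error exceeds $99\%$ of the cost range.

# The inventory problem

In the inventory model of Dabbene, Maggioni and Pflug, the scalar demands enter only the right-hand sides, and they enter affinely. All variables can be bounded without changing any value. If the model is feasible, Theorem 2 gives $\alpha\ge1$ for every horizon.

One can say more. Rescale the demands to $[0,1]$ and sample uniformly. By convexity, the sampled value depends only on the vector $e\in\mathbb R_+^{2H}$ of distances from the extreme samples to the endpoints. It is the value of a linear program on the binary tree whose right-hand side is affine in $e$. So for small $e$ the gap equals $\min_{\lambda\in\mathcal L}\lambda^\top e$, for a finite set $\mathcal L$. Therefore

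$$NG_N\ \longrightarrow\ \min_{\lambda\in\mathcal L}\lambda^\top E\quad\text{in distribution},$$

where $E$ has $2H$ independent standard exponential entries.

A nonnegative concave function on the orthant either vanishes identically or is positive throughout the interior. The inventory model therefore has $\alpha=1$, unless its sampled value is eventually exact.

# Conclusions

- Under (A1)–(A4), the sampled value is eventually exact or converges with a positive rational exponent. The exponent is a piecewise linear function of the growth rates of the stagewise sample sizes.
- For fixed $n\ge3$, $k$ and $d$, the worst exponent is constant in $H$ under stable or fixed affine recourse. It is exponentially small under relatively complete recourse on the polytopes, and doubly exponentially small in general.
- The bounds on the gap in Theorem 1 are asymptotic, with constants that depend on the program. The exact power of the logarithm, and a limit law in general, remain open.
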